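\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[round]{natbib}
\declaretheorem{theorem}
\declaretheorem{corollary}
\declaretheorem{definition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Testing Independence Between Binary Graphs\\ with Barely Informative Community Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Community correlations test whether two binary graphs are independent given their vertex communities. Their known null distributions require labels that are observed or recovered without error. In this paper, we show that the labels need only be slightly better than random. We use them as instruments and build residual statistics that are asymptotically normal whenever the label accuracy $\kappa$, measured as an advantage over chance, satisfies $n\kappa^4\to\infty$. The resulting test is asymptotically exact and consistent. It allows unknown degree corrections and any diverging average degree, and it needs no separation between communities. Without labels, weak recovery from the same graphs is enough for the pooled statistic. For two symmetric communities these conditions are sharp: away from the critical point, a valid test can match the power of an oracle who knows the communities if and only if $n\kappa^4\to\infty$ or the two graphs are jointly above the Kesten--Stigum threshold.
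\end{abstract}

\section{Introduction}

Two variables may be correlated because one bears on the other, or because both depend on a third. Conditional independence tests separate these explanations, provided the third variable is measured. For two graphs on the same vertices, the third variable is usually community membership. Vertices in one community tend to be linked in both graphs, even when the two sets of edges are generated independently.

\citet{Shen2019} address this with community correlations, which correlate the edges within each pair of communities in a stochastic block model (SBM). Their main result, Theorem~3 of that paper, states that the standardized sample correlations are asymptotically normal under conditional independence. It is derived for a fixed model whose labels are observed exactly.

In practice, a job title or an anatomical region is only a proxy for the latent community. The closest result we know for unobserved labels is Theorem~4 of \citet{Song2023}. It gives a chi-squared limit for fixed block matrices and average degree $\omega(\log n)$, after recovering every label exactly. The same authors treat smooth graphons, with no limiting distribution and with power guaranteed when the correlation exceeds the inverse square root of the degree by a polynomial factor. \citet{Sawaya2026} test edgewise independence block by block in dense multiplex models, using motif counts. \citet{Gao2022} test a different hypothesis, the independence of the memberships themselves.

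Exact labels matter for these block statistics. A community correlation fluctuates on the scale $1/n$, and mislabelling a fraction $\delta$ of the vertices can bias it by order $\delta$. The bias then dominates as soon as the \emph{number} of wrong labels diverges.

In this paper, we obtain the normal limit from labels that may be almost entirely noise. With two communities, each label may be wrong with probability $1/2-\kappa$, for any $\kappa\gg n^{-1/4}$. The main theorem covers arbitrary low-rank edge probabilities, sparse graphs and a growing number of communities, with no lower bound on the nonzero eigenvalues. We then dispense with labels, replacing exact recovery by weak recovery. Finally, we prove a matching impossibility result for two communities. It shows that neither the exponent $1/4$ nor the Kesten--Stigum threshold can be improved.

Several ingredients come from elsewhere. Our statistic has the form of the generalized covariance measure \citep{Shah2020}, and the two graphs are fitted on separate samples as in \citet{Newey2018}. The fit is a pseudoskeleton approximation \citep{Goreinov1997}. Identification through an instrument or a proxy under a rank condition is familiar from \citet{Hu2008} and \citet{Miao2018}, and \citet{MosselXu2016} study noisy labels as an aid to community detection. The weak recovery threshold itself is known \citep{Massoulie2014,MNS2015}, also for several graphs \citep{MaNandy2023,Gong2026}. Our contribution is to show that such weak information gives oracle inference on edge dependence, and to determine how weak it can be. The paper is theoretical, and the proofs are collected in the appendix.

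\section{Defining Graph Dependence}

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\sigma_r$ for the $r$th largest singular value, and $\odot$ for the entrywise product. Subscripts that are vertex sets select submatrices. Parameters may depend on $n$ unless they are called fixed, and $c>0$ is a fixed constant. An event holds with high probability if its probability tends to one.

\subsection{Low-Rank Graphs and Conditional Independence}

Let $A,A'$ be the adjacency matrices of two undirected graphs on $n$ matched vertices. Given the vertex variables, the pairs $(A_e,A'_e)$ are independent over $e=(i,j)$, $i<j$. They have means $P_e,P'_e$ and covariance $C_e$. With suitable diagonals, the symmetric matrices $P,P'$ have entries in $[0,p]$ and satisfy
\begin{align}\label{eq:lowrank}
P=U\Theta U^\top,\qquad P'=U'\Theta'U'^\top ,
\end{align}
where $U$ and $U'$ have $r$ and $r'$ orthonormal columns. The matrices $\Theta,\Theta'$ may be singular. This includes the SBM \citep{Holland1983}, its degree-corrected version \citep{Karrer2011} and mixed memberships. Put $d=np$, $E=A-P$ and $E'=A'-P'$.

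\begin{definition}
The graphs are conditionally independent if $A_e$ and $A'_e$ are independent given the vertex variables, for every $e$. For binary edges this means that every $C_e$ is zero.
\end{definition}

\subsection{The Block Model with Noisy Labels}\label{sec:noisy}

Fix $K$. Vertex $i$ has a hidden label $Y_i$ and an observed label $\tilde Y_i$. These pairs are i.i.d.\ on $\{1,\ldots,K\}^2$ with
\begin{align*}
G(k,l)=\Pb(Y_i=k,\tilde Y_i=l),
\end{align*}
and all row and column sums of $G$ are at least $c$. The hidden degree parameters $(\theta_i,\theta'_i)\in[c,1]^2$ are i.i.d.\ and independent of the labels. With $w_i=(\theta_i\theta_i')^{1/2}$,
\begin{align*}
P_{ij}=\theta_i\theta_jB(Y_i,Y_j),\qquad P'_{ij}=\theta'_i\theta'_jB'(Y_i,Y_j),\qquad C_{ij}=w_iw_j\Sigma(Y_i,Y_j).
\end{align*}
The entries of $B,B'$ lie in $[cp,p]$, and $p\le 1-c$. Without degree correction, $\Sigma$ is the community covariance of \citet{Shen2019}.

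\begin{definition}
The accuracy of the observed labels is $\kappa=\sigma_K(G)$.
\end{definition}

Exact labels have $\kappa\ge c$. For $K\ge2$, labels independent of the truth have $\kappa=0$.

\subsection{The Two-Community Model}\label{sec:two}

Our benchmark has uniform labels $Y_i\in\{-1,1\}$, each observed correctly with probability $1/2+\kappa$. This $\kappa\in[0,1/2]$ is the accuracy just defined. Let $q\le1/2$, $nq\to\infty$ and $s=q(1-q)$, and set
\begin{align*}
P_{ij}=q+\lambda\sqrt{s/n}\,Y_iY_j,\qquad P'_{ij}=q+\lambda'\sqrt{s/n}\,Y_iY_j .
\end{align*}
Given the labels, each pair $(A_e,A'_e)$ has correlation $h/n$. We denote the law by $\Pb_{\lambda,\lambda',h}$. The Kesten--Stigum threshold for the two graphs together is $\lambda^2+\lambda'^2=1$.

\section{Population Covariances}

The edges in an observed block can be centered at the block mean or at their true probabilities. The second choice gives the residual community covariance
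\begin{align*}
\tilde\Sigma(k,l)=\Ex\big[E_{ij}E'_{ij}\,1(\tilde Y_i=k,\tilde Y_j=l)\big].
\end{align*}
Only this choice characterizes conditional independence when the labels are noisy.

\begin{restatable}{theorem}{thmOne}\label{thm1}
(i) In the block model with noisy labels, $\tilde\Sigma=(\Ex w_1)^2G^\top\Sigma G$. Hence, when $\kappa>0$, $\tilde\Sigma=0$ if and only if the graphs are conditionally independent.

(ii) In the two-community model with $h=0$,
$\mathrm{Cov}(A_{ij},A'_{ij}\mid\tilde Y_i,\tilde Y_j)=\lambda\lambda's(1-16\kappa^4)/n$.
\end{restatable}

If both block matrices are fixed and nonconstant, then $|\lambda\lambda'|\asymp n$. Part (ii) then gives the bias of order $\delta=1/2-\kappa$ described in the introduction.

\section{Sample Method and Consistency}

The residuals $E,E'$ are unobserved, and the estimation errors of $P$ and $P'$ are not small enough to ignore. We construct estimates whose errors are nearly centered and conditionally independent, so that the product of the errors averages out.

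\subsection{Sample Statistics and Independence Testing}

\begin{itemize}
\item \textbf{Input}: The graphs $A,A'$, the observed labels $\tilde Y$, and a threshold $\tau=t\sqrt p$.
\item \textbf{Step 1 (Instruments)}: Set aside disjoint vertex sets $T_1,\ldots,T_4$, and let $S$ contain the other vertices. Let the columns of $V_a$ be the nonzero indicator vectors of the observed labels on $T_a$, scaled to unit length.
\item \textbf{Step 2 (Instrumented Fit)}: For a matrix $M$, let $M^\dagger$ be the pseudoinverse after the singular values not exceeding $\tau$ are set to zero. Compute
\begin{align*}
\hat P&=A_{ST_1}V_1\,(V_2^\top A_{T_2T_1}V_1)^\dagger\,V_2^\top A_{T_2S},\\
\hat P'&=A'_{ST_3}V_3\,(V_4^\top A'_{T_4T_3}V_3)^\dagger\,V_4^\top A'_{T_4S}.
\end{align*}
\item \textbf{Step 3 (Residual Community Statistics)}: For $k\le l$, the cell $b=(k,l)$ consists of the pairs $i<j$ in $S$ with $\{\tilde Y_i,\tilde Y_j\}=\{k,l\}$. With $0/0=0$, compute
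\begin{align*}
R_e=(A_e-\hat P_e)(A'_e-\hat P'_e),\qquad Z_b=\frac{\sum_{e\in b}R_e}{(\sum_{e\in b}R_e^2)^{1/2}}.
\end{align*}
\item \textbf{Step 4 (Testing)}: Let $J$ be the number of cells and $\Phi$ the standard normal distribution function. Compute
\begin{align*}
Z^{\max}=\max_b|Z_b|,\qquad \mathrm{pval}=1-(2\Phi(Z^{\max})-1)^J .
\end{align*}
\item \textbf{Output}: $\{Z_b\}$, $Z^{\max}$ and $\mathrm{pval}$.
\end{itemize}

\subsubsection*{Other Cells and the Pooled Statistic}
The theory allows any $J$ disjoint nonrandom sets of pairs in $S$ as cells. A single cell containing all pairs gives the pooled statistic $Z^{\mathrm{pool}}$. It still tests conditional independence, and it is suited to correlations of a common sign.

\subsubsection*{Other Instruments}
Each $V_a$ may be any matrix with at most $m$ orthonormal columns. It may depend on the labels, on independent randomization, and on all edges outside $S\times(T_1\cup\cdots\cup T_4)$, $T_1\times T_2$ and $T_3\times T_4$. In particular, it may depend on the edges being tested. The strength of the instruments is
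\begin{align*}
\gamma=\min\big\{\sigma_r(U_{T_1}^\top V_1),\ \sigma_r(U_{T_2}^\top V_2),\ \sigma_{r'}(U_{T_3}'^\top V_3),\ \sigma_{r'}(U_{T_4}'^\top V_4)\big\}.
\end{align*}
Note that $\gamma>0$ forces $r,r'\le m$.

\subsubsection*{Tuning and Computational Complexity}
The proofs use only that $\tau\asymp t\sqrt p$ with high probability and that $\tau$ depends on data permitted for the instruments. In the block model, $p$ may therefore be replaced by the edge density within $T_1$. Neither $G$ nor the ranks are needed. Steps 2 to 4 take $O(n^2m)$ operations.

\subsection{Consistency of the Sample Residuals}

An oracle who knows $P$ and $P'$ would use $R^*_e=E_eE'_e$ in place of $R_e$. The next theorem compares the two, whether or not the null hypothesis holds.

\begin{restatable}{theorem}{thmTwo}\label{thm2}
In model \eqref{eq:lowrank}, suppose that $\gamma\ge\gamma_n$ with high probability for a nonrandom $\gamma_n\in(0,1]$, and that
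\begin{align*}
\eps:=\frac mt+\frac{mt^2}{n\gamma_n^4}\to0 .
\end{align*}
Then
\begin{align*}
\sum_b\Big(\sum_{e\in b}(R_e-R_e^*)\Big)^2+\sum_b\sum_{e\in b}(R_e-R^*_e)^2=O_P(d^2\eps^2).
\end{align*}
\end{restatable}

The bound does not involve $\Theta$ or $\Theta'$. The choice $t=(n\gamma_n^4)^{1/3}$ gives $\eps=2m(n\gamma_n^4)^{-1/3}$.

\subsection{Asymptotic Null Distribution and Validity}

We can now state the main theorem. Define
\begin{align*}
\mu_b=\sum_{e\in b}C_e,\qquad v_b=\sum_{e\in b}P_e(1-P_e)P'_e(1-P'_e),\qquad v=\min_bv_b,\qquad \ell=\log(2J).
\end{align*}

\begin{restatable}{theorem}{thmThree}\label{thm3}
Under the assumptions of Theorem~\ref{thm2}, suppose that $v/\ell^3\to\infty$ and $d\eps\ell/\sqrt v\to0$.
\begin{itemize}
\item[(i)] If the graphs are conditionally independent, then
\begin{align*}
\max_b\sup_x|\Pb(Z_b\le x)-\Phi(x)|\to0,\qquad
\sup_{x\ge0}\big|\Pb(Z^{\max}\le x)-(2\Phi(x)-1)^J\big|\to0 .
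\end{align*}
In particular, $\mathrm{pval}$ is asymptotically uniform.
\item[(ii)] If $\max_b|\mu_b|/(d\sqrt\ell)\to\infty$, then $\mathrm{pval}\to0$ in probability.
\item[(iii)] If $J$ is fixed, $\sum_e|C_e|=o(v)$ and $\max_b|\mu_b|=O(\sqrt v)$, then $(Z_b-\mu_b/\sqrt{v_b})_b$ converges in distribution to $\mathrm{Normal}(0,I_J)$.
\end{itemize}
\end{restatable}

For noisy labels, all of these assumptions follow from two conditions.

\begin{restatable}{corollary}{corOne}\label{cor1}
In the block model with noisy labels, suppose that
\begin{align*}
np\to\infty\qquad\mbox{and}\qquad n\kappa^4\to\infty .
\end{align*}
Choose any $g\to\infty$ with $g\le n\kappa^4$, and take $t=g^{1/8}$ and prespecified sets $T_a$ of size $\lceil ng^{-1/8}\rceil$. Then Theorem~\ref{thm3} applies, both to the observed-label cells and to the pooled statistic. With the observed-label cells, $\mathrm{pval}\to0$ in probability whenever $n\kappa^2\|\Sigma\|/p\to\infty$.
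\end{restatable}

The ratio $\|\Sigma\|/p$ has the order of the maximum community correlation. The single choice $g=\log n$ serves for all $\kappa\ge(\log n/n)^{1/4}$. Because $B$ and $B'$ may vary with $n$, validity is uniform over block matrices, including those with indistinguishable communities.

Theorem~\ref{thm3} also lets $K$ grow. Take an SBM with exact labels, equal community sizes and probabilities in $[cp,p]$, where $p\le1-c$. Put a tenth of each community in each $T_a$, and let $t=n^{1/3}$. Then $m=K$, $\gamma\asymp1$ and $v\asymp d^2/K^2$. The theorem applies if $K^2\log K=o(n^{1/3})$ and $K\log^{3/2}K=o(d)$.

\section{Testing Without Labels}

When no labels are given, the graphs can supply the instruments. Let $U=U'$ span the joint column space of $P$ and $P'$. Set aside five sets $T_0,\ldots,T_4$ of size $\lceil n/\log n\rceil$, and let $S$ be the rest. Call a matrix $V$ with rows indexed by $X$ \emph{informative} if it has a bounded number of orthonormal columns and, for every fixed $\delta>0$, $\sigma_r(U_X^\top V)\ge n^{-\delta}$ with high probability.

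Given a matrix $V_S$ computed from the edges within $S$, define
\begin{align*}
V_0=\mathrm{orth}[A_{T_0S}V_S,\ A'_{T_0S}V_S],\qquad V_a=\mathrm{orth}[A_{T_aT_0}V_0,\ A'_{T_aT_0}V_0]\quad(1\le a\le4),
\end{align*}
where $\mathrm{orth}$ returns an orthonormal basis of the column space.

\begin{restatable}{theorem}{thmFour}\label{thm4}
Let $r$ be fixed and $d\to\infty$. Suppose that the pooled cell has $v\ge cd^2$, and that $U_X^\top U_X\succeq\frac{|X|}{2n}I_r$ for $X=S,T_0,\ldots,T_4$. Put $\mathrm{SNR}=\sigma_r([\Theta,\Theta'])^2/d$.
\begin{itemize}
\item[(i)] If $\mathrm{SNR}\ge c$ and $V_S$ is informative, then Theorem~\ref{thm3} applies to $Z^{\mathrm{pool}}$ with $t=n^{1/10}$.
\item[(ii)] In each of $A_{SS}$ and $A'_{SS}$, delete the edges at vertices of degree above $2d$. Let $V_S$ hold the $r$ leading left singular vectors of the two resulting matrices placed side by side. There is an absolute constant $C_0$ such that $V_S$ is informative whenever $\mathrm{SNR}\ge C_0$.
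\end{itemize}
\end{restatable}

The condition on $U_X$ says that the sets are representative. For an SBM with i.i.d.\ labels and community probabilities at least $c$, it follows from the law of large numbers. Thus the pooled statistic has its normal limit at bounded signal-to-noise ratio and at degrees far below $\log n$, where exact recovery is unavailable.

\section{Sharp Thresholds for Oracle Power}

Consider the two-community model with $q$ and $\kappa$ known. The case $\kappa=0$ amounts to having no labels. Fix $\alpha\in(0,1)$ and put $z_\alpha=\Phi^{-1}(1-\alpha)$. If $Y$, $\lambda$ and $\lambda'$ were known, the best level-$\alpha$ test against a fixed $h>0$ would have limiting power $\Phi(h/\sqrt2-z_\alpha)$; see \eqref{eq:lan}.

\begin{definition}
A sequence of tests based on $(A,A',\tilde Y)$ is oracle-efficient above $\Lambda$ if the following holds for every fixed $(\lambda,\lambda')$ with $\lambda^2+\lambda'^2\ge\Lambda$. The rejection probability is at most $\alpha+o(1)$ when $h=0$, and at least $\Phi(h/\sqrt2-z_\alpha)-o(1)$ for every fixed $h>0$.
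\end{definition}

\begin{restatable}{theorem}{thmFive}\label{thm5}
Fix $\Lambda\ge0$ with $\Lambda\ne1$. Tests that are oracle-efficient above $\Lambda$ exist if and only if
\begin{align*}
n\kappa^4\to\infty\qquad\mbox{or}\qquad\Lambda>1 .
\end{align*}
In either case one may reject when $Z^{\mathrm{pool}}>z_\alpha$, using instruments computed in randomized polynomial time.
\end{restatable}

The impossibility applies to all tests, whatever their running time. It shows that the accuracy condition in Corollary~\ref{cor1} cannot be weakened without losing validity or oracle power.

\section{Conclusion}

Testing conditional independence between graphs needs much less than knowledge of the communities. Labels with an advantage $\kappa\gg n^{-1/4}$ over chance give the normal null distribution, and weak recovery does the same for the pooled statistic. For two symmetric communities, these conditions determine when oracle power is attainable.

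Some questions remain. We have not settled the critical case $\Lambda=1$, or the sharp label-free threshold for general block matrices. Our approximation error is at best of order $n^{-1/3}$, which is slower than the order $1/n$ stated by \citet{Shen2019} for exact labels. The finite-sample cost of setting vertices aside also needs numerical study.

\clearpage
\begin{center}{\large\bf APPENDIX}\end{center}
\section*{Theorem Proofs}

We write $\ip XW=\mathrm{tr}(X^\top W)$, and $X^+$ for the Moore--Penrose inverse. We often use the conditional Markov inequality: a nonnegative variable is $O_P(a_n)$ if one of its conditional expectations is.

\thmOne*
\begin{proof}
(i) Conditioning on the vertex variables replaces $E_{ij}E'_{ij}$ by $w_iw_j\Sigma(Y_i,Y_j)$. The vertices are independent and $w$ is independent of the labels, which gives the formula. If $\kappa>0$, then $G$ is invertible.

(ii) Since $h=0$, the covariance equals that of $P_{ij}$ and $P'_{ij}$, namely $\lambda\lambda'(s/n)\mathrm{Var}(Y_iY_j\mid\tilde Y_i,\tilde Y_j)$. As $\Ex[Y_i\mid\tilde Y_i]=2\kappa\tilde Y_i$, this variance is $1-16\kappa^4$.
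\end{proof}

\thmTwo*
\begin{proof}
For a nonrandom family $\cB$ of disjoint sets of pairs $i<j$ in $S$, define the seminorm $\|X\|_\cB^2=\sum_{b\in\cB}(\sum_{e\in b}X_e)^2$. It suffices to prove $\|R-R^*\|_\cB=O_P(d\eps)$ for every such family, and to apply this to the cells and to the singletons. We may assume $\eps\le1$. The definition of $\eps$ gives
\begin{align}\label{eq:eps}
m/t^2\le\eps^2,\qquad m^2/(n\gamma_n^4)\le\eps^3 .
\end{align}

(1) \emph{Expansion of the fit.} Put $\Gamma_a=U_{T_a}^\top V_a$ and $N_a=E_{ST_a}V_a$ for $a=1,2$. Put also
\begin{align*}
M=\Gamma_2^\top\Theta\Gamma_1,\qquad D=V_2^\top E_{T_2T_1}V_1,\qquad\hat M=M+D .
\end{align*}
Define $N_3,N_4$ and all primed quantities in the same way from the second graph. Given the instruments, each entry of $D$ is centered with variance at most $p$. Hence $\Pb(\|D\|>\tau)\le m^2/t^2\to0$.

Let $\cF$ be generated by the auxiliary randomization and all edges outside $S\times(T_1\cup\cdots\cup T_4)$. We work on the event $\{\gamma\ge\gamma_n,\ \|D\|\le\tau,\ \|D'\|\le\tau\}$, which belongs to $\cF$ and has high probability.

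The matrices $\hat M^\dagger\hat M$ and $\hat M\hat M^\dagger$ are orthogonal projections. Moreover, $\|\hat M^\dagger\|\le1/\tau$ and $\|\hat M\hat M^\dagger\hat M-\hat M\|\le\tau$. Thus $\|\hat M^\dagger M\|\le2$ and $\|M\hat M^\dagger\|\le2$, and
\begin{align*}
M\hat M^\dagger M-M=(\hat M\hat M^\dagger\hat M-\hat M)+D-D\hat M^\dagger\hat M-\hat M\hat M^\dagger D+D\hat M^\dagger D
\end{align*}
has norm at most $5\tau$. Since $\Gamma_a\Gamma_a^+=I_r$, we have $\Theta=\Gamma_2^{+\top}M\Gamma_1^+$ and
\begin{align*}
\hat P=(U_S\Gamma_2^{+\top}M+N_1)\,\hat M^\dagger\,(M\Gamma_1^+U_S^\top+N_2^\top).
\end{align*}
Therefore $\Delta:=\hat P-P_{SS}=\Delta_0+\Delta_1+\Delta_2$, where
\begin{align*}
\Delta_0=U_SH_0U_S^\top,\qquad\Delta_1=N_1H_1U_S^\top+U_SH_2N_2^\top,\qquad\Delta_2=N_1\hat M^\dagger N_2^\top .
\end{align*}
Here $H_0=\Gamma_2^{+\top}(M\hat M^\dagger M-M)\Gamma_1^+$, $H_1=\hat M^\dagger M\Gamma_1^+$ and $H_2=\Gamma_2^{+\top}M\hat M^\dagger$ are $\cF$-measurable. As $\|U_S\|\le1$ and $r\le m$,
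\begin{align}\label{eq:H}
\|\Delta_0\|_F^2\le\|H_0\|_F^2\le25m\tau^2/\gamma_n^4\le25d\eps,\qquad\|H_1\|,\|H_2\|\le2/\gamma_n .
\end{align}

(2) \emph{Conditional moments.} Write $\Ex_\cF$ for expectation given $\cF$. The matrices $N_1,\ldots,N_4$ use disjoint sets of vertex pairs. Given $\cF$ they are therefore independent and centered, also under the alternative. For any $\cF$-measurable $W$ of the right size,
\begin{align*}
\Ex_\cF\ip{N_a}W^2\le p\|WV_a^\top\|_F^2=p\|W\|_F^2 .
\end{align*}
Apply this once to each term of $\Delta_1$. For $\Delta_2$, apply it first to $N_1$ and then entrywise to $N_2$. This gives
\begin{align}
\Ex_\cF\ip{\Delta_1}W^2&\le\frac{4p}{\gamma_n^2}\big(\|WU_S\|_F^2+\|W^\top U_S\|_F^2\big)\le\frac{8p}{\gamma_n^2}\|W\|_F^2,\label{eq:D1}\\
\Ex_\cF\ip{\Delta_2}W^2&\le p\,\Ex_\cF\|WN_2\hat M^{\dagger\top}\|_F^2\le p^2\|\hat M^\dagger\|_F^2\|W\|_F^2\le\frac{mp}{t^2}\|W\|_F^2.\label{eq:D2}
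\end{align}
Restricting $W$ to each $b$ and summing shows that the rightmost bounds also hold for $\Ex_\cF\|\Delta_1\odot W\|_\cB^2$ and $\Ex_\cF\|\Delta_2\odot W\|_\cB^2$. By independence we may condition on $N_3,N_4$ as well, so $W$ may depend on $\Delta'$. The same statements hold with the graphs exchanged.

We also have
\begin{align*}
\Ex_\cF\|\Delta_1\|_F^2\le d(\|H_1\|_F^2+\|H_2\|_F^2)\le8dm/\gamma_n^2,\qquad\Ex_\cF\|\Delta_2\|_F^2\le n^2pm/t^2 .
\end{align*}
With $\bar\Delta=\Delta_0+\Delta_1$, it follows from \eqref{eq:eps} and \eqref{eq:H} that
\begin{align}\label{eq:sizes}
\|\bar\Delta\|_F^2=O_P(dm/\gamma_n^2),\qquad\|\bar\Delta\|_F^2+\|\Delta\|_F^2+\|E_{SS}\|_F^2=O_P(n^2p).
\end{align}

(3) \emph{The error terms.} From now on $E,E'$ are restricted to $S\times S$. We have
\begin{align*}
R-R^*={}&-\Delta_2\odot(E'-\Delta')-(E-\bar\Delta)\odot\Delta_2'+\Delta_1\odot\bar\Delta'+\Delta_0\odot\Delta_1'\\
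&+\Delta_0\odot\Delta_0'-\bar\Delta\odot E'-E\odot\bar\Delta' .
\end{align*}
By \eqref{eq:D2} and \eqref{eq:sizes}, the first two terms have squared seminorm $O_P(d^2m/t^2)$. By \eqref{eq:D1}, \eqref{eq:H} and \eqref{eq:sizes}, the next two have squared seminorm $O_P(d^2m/(n\gamma_n^4))$. By Cauchy--Schwarz, the fifth has seminorm at most $\|\Delta_0\|_F\|\Delta'_0\|_F\le25d\eps$.

The last two terms are symmetric, so consider $\bar\Delta\odot E'$. Here $H_0,H_1,H_2$ may depend on $E'$, but $U_S$ does not. Let $E'_b$ agree with $E'$ at the entries $(i,j)\in b$, $i<j$, and vanish elsewhere. Its entries are independent and centered, so
\begin{align*}
\sum_b\Ex\|U_S^\top E'_bU_S\|_F^2\le pm^2,\qquad\sum_b\Ex\big(\|E'_bU_S\|_F^2+\|E_b'^\top U_S\|_F^2\big)\le2dm .
\end{align*}
The first bound and \eqref{eq:H} give
\begin{align*}
\|\Delta_0\odot E'\|_\cB^2=\sum_b\ip{H_0}{U_S^\top E'_bU_S}^2=O_P(d^2\eps m^2/n).
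\end{align*}
The second bound and the first inequality of \eqref{eq:D1}, with $W=E'_b$, give $\|\Delta_1\odot E'\|_\cB^2=O_P(d^2m/(n\gamma_n^2))$. By \eqref{eq:eps}, every term has seminorm $O_P(d\eps)$.
\end{proof}

\thmThree*
\begin{proof}
Let $s_b^2=\sum_{e\in b}R_e^{*2}$ and $Z_b^*=\sum_{e\in b}R_e^*/s_b$. The $Z^*_b$ are independent, and $|R^*_e|\le1$. By Theorem~\ref{thm2} and the triangle inequality, the numerators of $Z_b$ and $Z_b^*$ differ by at most a common $\xi=O_P(d\eps)$, and so do their denominators. Hence, if $s_b>\xi$,
\begin{align}\label{eq:couple}
|Z_b-Z^*_b|\le\frac{\xi(1+|Z_b^*|)}{s_b-\xi}.
\end{align}
The identity $E_e^2=P_e(1-P_e)+(1-2P_e)E_e$ gives
\begin{align}\label{eq:second}
\Ex s_b^2=v_b+\sum_{e\in b}(1-2P_e)(1-2P'_e)C_e .
\end{align}

(i) We use the following result of \citet{Jing2003}. Let $X_i$ be independent and centered with finite third moments, and let $\beta=(\sum\Ex X_i^2)^{1/2}/(\sum\Ex|X_i|^3)^{1/3}$. Then, with an absolute implied constant,
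\begin{align*}
\Pb\Big(\sum X_i\ge x\big(\textstyle\sum X_i^2\big)^{1/2}\Big)=(1-\Phi(x))\big\{1+O((1+x)^3/\beta^3)\big\},\qquad0\le x\le\beta .
\end{align*}
For the variables $\pm R_e^*$, $e\in b$, we have $\beta\ge v^{1/6}$. Chernoff's inequality gives $\Pb(s_b^2<v_b/2)\le e^{-v/8}$, so $\min_bs_b^2\ge v/2$ with high probability.

Choose $x_n$ with $\sqrt\ell\ll x_n\ll v^{1/6}$, and write $u=u(x)=2-2\Phi(x)$. The event $s_b=0$ has probability $o(u(x_n))$. Thus, uniformly in $b$ and $0<x\le x_n$, each tail $\Pb(\pm Z^*_b\ge x)$ equals $(1+o(1))u/2$. Telescoping the product over cells gives
\begin{align*}
\big|\Pb(\max_b|Z_b^*|<x)-(1-u)^J\big|\le o(1)\,Ju(1-u/2)^{J-1}=o(1).
\end{align*}
Since $Ju(x_n)\to0$, monotonicity extends this to all $x>0$. Both claims therefore hold for the $Z_b^*$, and $\max_b|Z^*_b|=O_P(\sqrt\ell)$. By \eqref{eq:couple},
\begin{align*}
\max_b|Z_b-Z_b^*|=O_P(d\eps\sqrt{\ell/v})=o_P(\ell^{-1/2}).
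\end{align*}
The density of the distribution function $(1-u)^J$ is $2J\Phi'(x)(1-u)^{J-1}$. Since $2\Phi'(x)\le(1+x)u$, it is at most $\min\{1+x,2J\Phi'(x)\}=O(\sqrt\ell)$. Both claims thus pass to the $Z_b$.

(ii) Let $b$ maximize $|\mu_b|$. Since $C_e\ge-p^2$, we have $\sum_{e\in b}|C_e|\le|\mu_b|+d^2$. Also $v_b\le d^2$, so \eqref{eq:second} gives $\Ex s_b^2\le|\mu_b|+2d^2$. The numerator of $Z_b$ is then $\mu_b+O_P(|\mu_b|^{1/2}+d)$, and its denominator is $O_P(|\mu_b|^{1/2}+d)$. As $|\mu_b|\gg d\sqrt\ell$ and $d^2\ge v\gg\ell^3$, we get $|Z_b|/\sqrt\ell\to\infty$ in probability. Finally, $\mathrm{pval}\le2J\exp(-Z_b^2/2)\to0$.

(iii) By \eqref{eq:second}, $\sum_{e\in b}R^*_e$ has mean $\mu_b$ and variance $(1+o(1))v_b\to\infty$. Its terms are independent and bounded, so Lindeberg's theorem applies. Moreover, $\mathrm{Var}(s_b^2)\le\Ex s_b^2=(1+o(1))v_b$, so $s_b^2/v_b\to1$ in probability. Independence across cells gives the claim for $Z_b^*$, and \eqref{eq:couple} gives it for $Z_b$.
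\end{proof}

\corOne*
\begin{proof}
Take the columns of $U$ to be the normalized vectors $(\theta_i1(Y_i=k))_i$. For $T=T_1$ or $T_2$, let $\hat G(k,l)=\sum_{i\in T}\theta_i1(Y_i=k,\tilde Y_i=l)$. Its mean is $|T|(\Ex\theta_1)G$, and $\Ex\|\hat G-\Ex\hat G\|_F^2\le|T|$. Because $|T|\kappa^2\ge g^{7/8}\to\infty$, we have $\sigma_K(\hat G)\ge c|T|\kappa/2$ with high probability.

The matrix $U_T^\top V_a$ is obtained from $\hat G$ by dividing rows by numbers at most $\sqrt n$ and columns by numbers at most $\sqrt{|T|}$. The same argument applies to $U'$. We may therefore take $\gamma_n=c\kappa g^{-1/16}/2$. Then $n\gamma_n^4\ge(c/2)^4g^{3/4}$ and $\eps=O(g^{-1/8})$.

With high probability each cell has order $n^2$ pairs, so $v\asymp d^2\to\infty$. The assumptions of Theorem~\ref{thm3} thus hold on a high-probability set of vertex variables. The theorem holds along every sequence from these sets, and hence uniformly over them, so we may average over the vertex variables.

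For consistency, define $\hat G$ with $S$ and $w_i$ in place of $T$ and $\theta_i$. With high probability, $\|\hat G^\top\Sigma\hat G\|\ge(c|S|\kappa/2)^2\|\Sigma\|$. The $(k,l)$ entry of $\hat G^\top\Sigma\hat G$ is $\mu_{(k,l)}$ if $k<l$, and $2\mu_{(k,k)}+O(n\|\Sigma\|)$ if $k=l$. Since $n\kappa^2\to\infty$, $\max_b|\mu_b|$ is at least a constant multiple of $n^2\kappa^2\|\Sigma\|$. Now apply Theorem~\ref{thm3}(ii).
\end{proof}

\thmFour*
\begin{proof}
If $V$ has orthonormal columns whose span contains the columns of $Q$, then $Q=VV^\top Q$, and so
\begin{align}\label{eq:span}
\sigma_r(U_X^\top V)\ge\sigma_r(U_X^\top Q)/\|Q\| .
\end{align}

(i) Let $V$ be informative on $X$ and independent of the edges in $T\times X$, where $T$ is one of $T_0,\ldots,T_4$ and is disjoint from $X$. Put $\Gamma=U_X^\top V$ and $\omega=\sigma_r(\Gamma)$. Then
\begin{align*}
[A_{TX}V,\ A'_{TX}V]=U_TF+N,\qquad F=[\Theta,\Theta']\,\mathrm{diag}(\Gamma,\Gamma),\qquad N=[E_{TX}V,\ E'_{TX}V],
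\end{align*}
and $\sigma_r(F)\ge\omega\sqrt{cd}$. Second moments give $\|N\|_F=O_P(\sqrt d)$ and $\|U_T^\top N\|_F=O_P(\sqrt p)$. The matrix $Q=(U_TF+N)F^+=U_T+NF^+$ therefore satisfies
\begin{align*}
\|Q\|=O_P(1)/\omega,\qquad\sigma_r(U_T^\top Q)\ge\frac1{2\log n}-\frac{O_P(1)}{\omega\sqrt n}.
\end{align*}
By \eqref{eq:span}, $\mathrm{orth}[A_{TX}V,A'_{TX}V]$ is informative on $T$.

Apply this from $S$ to $T_0$, and then from $T_0$ to each $T_a$. Only edges in $S\times S$, $S\times T_0$ and $T_0\times T_a$ are used, as is permitted for instruments. We may take $m$ bounded and $\gamma_n=n^{-1/10}$, which gives $\eps=O(n^{-1/10})$. Since $J=1$ and $v\ge cd^2\to\infty$, Theorem~\ref{thm3} applies.

(ii) We use Theorem~2.1 of \citet{Le2017}. Take a graph on $n$ vertices with independent edges and adjacency matrix $A$, and put $d_*=n\max_{ij}\Ex A_{ij}$. With probability at least $1-1/n$, every matrix $\check A$ obtained by deleting the edges at no more than $10n/d_*$ vertices satisfies $\|\check A-\Ex A\|\le C_1(\sqrt{d_*}+\sqrt{d'})$. Here $d'$ is the maximum degree of $\check A$, and $C_1$ is absolute.

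For the graphs on $S$ we have $d_*\le d$. By Chernoff's inequality, the expected number of degrees above $2d$ is at most $|S|e^{-d/3}=o(|S|/d)$. Let $\check F$ be the matrix formed in the statement, and let $F=[P_{SS},P'_{SS}]$. The diagonals of $P,P'$ have norm at most $p$. Hence $\|\check F-F\|\le C_2\sqrt d$ with high probability, with $C_2$ absolute. As $F$ has rank at most $r$,
\begin{align*}
\|(I-V_SV_S^\top)F\|\le\sigma_{r+1}(\check F)+\|\check F-F\|\le2C_2\sqrt d .
\end{align*}
For large $n$ we have $\sigma_r(U_S)^2\ge1/3$, so $F=U_SF_0$ with $\sigma_r(F_0)\ge\sqrt{C_0d/3}$. Taking $C_0=192C_2^2$ gives $\|(I-V_SV_S^\top)U_S\|\le1/4$. Thus $\sigma_r(U_S^\top V_S)\ge3^{-1/2}-1/4>0$.
\end{proof}

\thmFive*
\begin{proof}
Fix $\lambda,\lambda',h$ and take $p=3q/2$. All edge probabilities are $(1+o(1))q$, so for large $n$ this is a block model with noisy labels. If $|S|/n\to1$, the pooled cell has $v\sim n^2s^2/2$ and $\mu=(h+o(1))ns/2$. Hence $\mu/\sqrt v\to h/\sqrt2$ and $\sum_e|C_e|=o(v)$. Whenever Theorem~\ref{thm3} applies, its part (iii) yields
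\begin{align*}
\Pb(Z^{\mathrm{pool}}>z_\alpha)\to\Phi(h/\sqrt2-z_\alpha).
\end{align*}
By Corollary~\ref{cor1}, this proves sufficiency when $n\kappa^4\to\infty$.

\medskip
(1) \emph{Sufficiency when $\Lambda>1$.} Let $U=n^{-1/2}[\mathbf1,Y]O$, where $O$ is the inverse square root of the Gram matrix of $n^{-1/2}[\mathbf 1,Y]$. Then $O=I_2+o_P(1)$, and the conditions on $U_X$ in Theorem~\ref{thm4} hold with high probability. Also $\Theta=O^{-1}\mathrm{diag}(nq,\lambda\sqrt{ns})O^{-1}$, and likewise for $\Theta'$. Since $s/p\ge1/3$, we have $\mathrm{SNR}\ge1/4$ with high probability. It remains to construct an informative $V_S$. We follow the self-avoiding walk method of \citet{Massoulie2014} and \citet{Hopkins2017}, with the color coding of \citet{Alon1995}.

Choose a finite set of angles, depending only on $\Lambda$, such that each admissible $(\lambda,\lambda')$ has $\beta:=\lambda\cos\varphi+\lambda'\sin\varphi\ge\Lambda^{1/4}$ for some $\varphi$ in the set. The construction is run for every angle, and we analyze this one. Put
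\begin{align*}
X_e=\frac{(A_e-q)\cos\varphi+(A'_e-q)\sin\varphi}{\sqrt{ns}},\qquad\rho=\Lambda^{-1/4},\qquad L=\Big\lceil\frac{\log n}{\log(1/\rho)}\Big\rceil,\qquad n_0=|S|-L .
\end{align*}
Condition on $Y$. Then $Y_iY_j\Ex X_{ij}=\beta/n$, and $\Ex X_e^2=(1+o(1))/n\le\rho n_0(\beta/n)^2$ for large $n$.

Color $S$ uniformly at random with $L+1$ colors. A self-avoiding path $\pi$ with $L$ edges receives distinct colors with probability $\chi\ge e^{-L-1}$. Take $\lceil n/\chi\rceil$ independent colorings. Let $\omega_\pi$ be the fraction in which $\pi$ receives distinct colors, divided by $\chi$. Then $\Ex\omega_\pi=1$ and $\Ex\omega_\pi\omega_{\pi'}\le1+1/n$. Define
\begin{align*}
W_{ij}=\sum_{\pi:i\to j}\omega_\pi\prod_{e\in\pi}X_e ,
\end{align*}
summing over such paths in $S$. Dynamic programming over sets of colors computes $W$ in time $e^{O(L)}n^{O(1)}$, which is polynomial.

Let $M_0=\Ex Y_S^\top WY_S$, which is $(\beta/n)^L$ times the number of directed paths. Let $\pi,\pi'$ be independent uniform directed paths, and let $|\pi\cap\pi'|$ count their common undirected edges. Expanding the squares gives
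\begin{align*}
\Ex(Y_S^\top WY_S)^2&\le(1+1/n)M_0^2\,\Ex(\rho n_0)^{|\pi\cap\pi'|},\\
\Ex\|W\|_F^2&\le(1+1/n)M_0^2\,\Ex\big[(\rho n_0)^{|\pi\cap\pi'|}1(\mbox{same start and same end})\big].
\end{align*}
Fix $\pi$, and bound $(\rho n_0)^{|\pi\cap\pi'|}$ by $\sum_{F\subseteq\pi}(\rho n_0)^{|F|}1(F\subseteq\pi')$, a sum over edge sets $F$.

Suppose $F$ has $f$ edges and $j$ components, so that it has $f+j$ vertices. Each component has at most $2L$ placements in $\pi'$. Hence $\Pb(F\subseteq\pi')\le(2L)^jn_0^{-f-j}$. Summing over the start and length of each component in $\pi$ bounds the first expectation by
\begin{align*}
\sum_{j\ge0}\Big(\frac{2L^2}{(1-\rho)n_0}\Big)^j=1+o(1).
\end{align*}
For the second expectation, split $F\ne\pi$ into an initial segment, a final segment and $j$ other components. The two segments may be single vertices, and their placements in $\pi'$ are forced. There are now $f+j+2$ prescribed vertices, so the probability is at most $(2L)^jn_0^{-f-j-2}$. These $F$ contribute at most $(1+o(1))(1-\rho)^{-2}n_0^{-2}$. The set $F=\pi$ contributes at most $\rho^L/n_0\le n_0^{-2}$.

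With $y=Y_S/\sqrt{|S|}$, we conclude that
\begin{align*}
y^\top Wy=(1+o_P(1))M_0/|S|,\qquad\|W\|_F=O_P(M_0/n).
\end{align*}
Let $x=W\zeta/\|W\zeta\|$ for an independent standard Gaussian vector $\zeta$. Given $W$, the variable $y^\top W\zeta$ is centered normal with standard deviation at least $|y^\top Wy|$, and $\Ex\|W\zeta\|^2=\|W\|_F^2$. Hence $|y^\top x|\ge1/\log n$ with high probability.

Let $V_S$ be an orthonormal basis for the span of $\bar{\mathbf1}=\mathbf1/\sqrt{|S|}$ and the vectors $x$ from all angles. Averaging over $Y$, we have $y^\top\bar{\mathbf1}=O_P(n^{-1/2})$. The matrix $[\bar{\mathbf1},y]^\top[\bar{\mathbf1},x]$ thus has determinant $y^\top x+O_P(n^{-1/2})$, and its entries are bounded by one. By \eqref{eq:span} with $Q=[\bar{\mathbf1},x]$, $V_S$ is informative. Theorem~\ref{thm4}(i) now applies.

\medskip
(2) \emph{The oracle test.} Let $\xi_e=E_eE'_e/\{P_e(1-P_e)P'_e(1-P'_e)\}^{1/2}$. When $Y$ is revealed, the likelihood ratio of $\Pb_{\lambda,\lambda',h}$ to $\Pb_{\lambda,\lambda',0}$ is $\cL=\prod_e(1+h\xi_e/n)$, with the product over all pairs. Under the null and given $Y$, the $\xi_e$ are independent with mean zero and variance one, and $\max_e|\xi_e|/n=O(1/(nq))\to0$. Thus $n^{-2}\sum_e\xi_e^2\to1/2$ in probability, and
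\begin{align}\label{eq:lan}
\log\cL=\frac h{\sqrt2}Z-\frac{h^2}4+o_P(1),\qquad Z=\frac{\sqrt2}n\sum_e\xi_e\stackrel{dist}{\to}\mathrm{Normal}(0,1).
\end{align}
Put $\log k_\alpha=hz_\alpha/\sqrt2-h^2/4$. The Neyman--Pearson test $\psi^*=1(\cL>k_\alpha)$ has limiting size $\alpha$. By Le Cam's third lemma, its limiting power is $\Phi(h/\sqrt2-z_\alpha)$.

Under $\Pb_{\lambda,\lambda',0}$ we also have, for an observable statistic,
\begin{align}\label{eq:shift}
Z_0:=\frac{\sqrt2}{ns}\sum_e(A_e-q)(A'_e-q)=Z+\frac{\lambda\lambda'}{\sqrt2}+o_P(1).
\end{align}
Indeed, the product of the two noises contributes $Z+o_P(1)$. The product of the two means gives the shift, and the cross terms are centered with variance $O(1/n)$.

\medskip
(3) \emph{Two contiguous null hypotheses.} Suppose that $\Lambda<1$ and $n\kappa^4\not\to\infty$. Pass to a subsequence on which $n\kappa^4$ is bounded. Choose $\lambda,\lambda'>0$ with $\lambda^2\ge\Lambda$ and $\lambda^2+\lambda'^2<1$. Let $\Pb_*$, $\Pb_0$ and $\Pb_1$ be the laws of $(A,A',\tilde Y)$ at the parameters $(0,0,0)$, $(\lambda,0,0)$ and $(\lambda,\lambda',0)$. Write $\cL_k=d\Pb_k/d\Pb_*$.

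The ratio $\cL_1$ is the average, over the law of $Y$ given $\tilde Y$, of
\begin{align*}
\prod_{i<j}\Big(1+\frac{\lambda Y_iY_j(A_{ij}-q)}{\sqrt{ns}}\Big)\Big(1+\frac{\lambda'Y_iY_j(A'_{ij}-q)}{\sqrt{ns}}\Big).
\end{align*}
We bound its second moment in the manner of \citet{MNS2015}. Take two conditionally independent copies of $Y$ given $\tilde Y$, and let $\eta_i$ be the product of their $i$th coordinates. The $\eta_i$ are i.i.d.\ signs with mean $4\kappa^2$, and
\begin{align*}
\Ex_*\cL_1^2=\Ex\prod_{i<j}\Big(1+\frac{\lambda^2\eta_i\eta_j}n\Big)\Big(1+\frac{\lambda'^2\eta_i\eta_j}n\Big)\le\Ex\exp\Big\{\frac{\lambda^2+\lambda'^2}2\big(X+4\sqrt n\kappa^2\big)^2\Big\},
\end{align*}
where $X=n^{-1/2}\sum_i(\eta_i-4\kappa^2)$. Hoeffding's lemma gives $\Ex e^{xX}\le e^{x^2/2}$. Integrating $x$ against a Gaussian gives $\Ex e^{aX^2/2}\le(1-a)^{-1/2}$ for $0\le a<1$. Now use $(x+y)^2\le(1+\delta)x^2+(1+1/\delta)y^2$, with $\delta$ so small that $(1+\delta)(\lambda^2+\lambda'^2)<1$. Since $n\kappa^4$ is bounded, $\Ex_*\cL_1^2\le C_3$ for a constant $C_3$.

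The ratio $\cL_0$ depends only on $(A,\tilde Y)$, which has the same law under $\Pb_0$ and $\Pb_1$. For any event $\mathcal E$ and any $\delta>0$, Cauchy--Schwarz gives
\begin{align*}
\Pb_1(\mathcal E)\le\Pb_0(\cL_0<\delta)+\{C_3\Pb_*(\mathcal E,\cL_0\ge\delta)\}^{1/2}\le\delta+\{C_3\Pb_0(\mathcal E)/\delta\}^{1/2}.
\end{align*}
Hence $\Pb_1$ is contiguous to $\Pb_0$.

\medskip
(4) \emph{Necessity.} Suppose that an oracle-efficient test exists, and let $\psi\in[0,1]$ be its rejection probability given the data. Take $\cL$, $k_\alpha$ and $\psi^*$ from (2), for the null $(\lambda,0,0)$ and the alternative $(\lambda,0,1)$. Then
\begin{align*}
\Ex_{\lambda,0,0}\big[|\psi^*-\psi|\,|\cL-k_\alpha|\big]=\Ex_{\lambda,0,1}(\psi^*-\psi)-k_\alpha\Ex_{\lambda,0,0}(\psi^*-\psi)\le o(1).
\end{align*}
The limit law of $\cL$ is continuous, so $\psi-\psi^*\to0$ in probability under this null. By \eqref{eq:lan} and \eqref{eq:shift}, $\psi-1(Z_0>z_\alpha)\to0$ in $\Pb_0$-probability. This difference is a function of the observed data, so by (3) it also tends to zero under $\Pb_1$. Using \eqref{eq:shift} once more,
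\begin{align*}
\Ex_1\psi\to\Phi(\lambda\lambda'/\sqrt2-z_\alpha)>\alpha .
\end{align*}
But $\Pb_1$ is a null distribution with $\lambda^2+\lambda'^2\ge\Lambda$. This contradicts the validity of $\psi$.
\end{proof}

\end{document}
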